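\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,mathtools,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ber}{Ber}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\RCN}{\mathsf{RCN}}
\newcommand{\Mas}{\mathsf{Massart}}
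\newcommand{\Link}{\mathsf{Link}}
\newcommand{\Margin}{\mathsf{Margin}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\FN}{\mathsf{FN}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{Testing Noise Assumptions Is Equivalent to Learning Without Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{For which learning problems can a noise assumption be tested efficiently?} Goel, Klivans, Stavropoulos and Vasilyan introduced learners that certify the optimality of their output and must accept all data from a given noise model. We characterize when such learners exist for random classification noise (RCN) and Massart noise. The characterization holds for every concept class and every family of marginals, and it is exact in the noise rate.

Any tester-learner for RCN of rate $\eta$ yields an algorithm that assumes nothing about the labels and, given a concept $f$, finds $h$ with $\err(h)\le \opt+(1-2\eta)\pr[h\ne f]+\eps$. Conversely, such an algorithm makes every learner for Massart noise of rate $\eta$ testable. Certifying optimality is therefore no harder under Massart noise than under RCN. In the distribution-free setting, the characterization interpolates between reliable and agnostic learning. Under lattice assumptions, it rules out testing RCN for halfspaces even at inverse-polynomial rates.

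For Gaussian halfspaces, we determine the cost of testing every margin condition with a doubling profile, with matching statistical query lower bounds. Logistic noise costs $d^{\Theta(1/\eps)}$ and Tsybakov noise with exponent $\alpha<1$ costs $d^{\Theta(1/\eps^{2-2\alpha})}$, although both are learnable in polynomial time.
\end{abstract}

\section{Introduction}

A guarantee proved under a noise assumption is of little use to someone who cannot tell whether the assumption holds. Goel, Klivans, Stavropoulos and Vasilyan \cite{GKSV25} addressed this by extending testable learning \cite{RV23} to assumptions on the labels. Their learner may reject its input. It must accept data from the noise model, and any hypothesis it outputs must be nearly optimal regardless of where the data came from. They constructed such a learner for origin-centered halfspaces with Gaussian marginals and Massart noise. Diakonikolas, Iakovidis, Kane and Liu \cite{DIKL26} then handled general halfspaces.

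Both algorithms rely on polynomial approximations designed for halfspaces and the Gaussian, so they do not tell us what testing noise requires in general. Is a narrow model such as random classification noise easier to test than a broad one? Can noise be tested without any assumption on the marginal? Can one test the models common in statistics, where the noise rate approaches $1/2$ near the decision boundary?

We answer these questions with a reduction that treats the tester as a black box. It shows that every noise tester contains a learner for \emph{arbitrary} labels, and it identifies the exact guarantee of that learner.

\subsection{Our Results}

\noindent\textbf{Noise Models.} Fix a class $\HH$ of functions $X\to\{\pm1\}$ and a family $\DD$ of distributions on $X$. For a distribution $D$ on $X\times\{\pm1\}$, let $\err(h)=\pr[h(x)\ne y]$, $\opt=\inf_{g\in\HH}\err(g)$ and $\dist(h,f)=\pr[h(x)\ne f(x)]$. A \emph{noise model} is a set of such distributions.

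\begin{definition}[RCN and Massart Noise]
Let $\eta\in(0,1/2)$. The model $\Mas_\eta$ consists of all $D$ with marginal in $\DD$ for which some target $f^*\in\HH$ has noise function $\nu(x)=\pr[y\ne f^*(x)\mid x]\le\eta$. The model $\RCN_\eta$ requires $\nu\equiv\eta$. We write $\beta=1-2\eta$.
\end{definition}

\noindent\textbf{Learning Settings.} A \emph{classical learner} for a model $\MM$ achieves error $\opt+\eps$ on every $D\in\MM$, with no guarantee elsewhere.

\begin{definition}[Testable Learning \cite{RV23,GKSV25}]
A \emph{tester-learner} for $\MM$ receives $\eps,\delta\in(0,1)$ and i.i.d.\ examples from an arbitrary $D$. It either rejects or outputs a hypothesis $h$.
\begin{enumerate}
\item (Soundness) The probability that it outputs $h$ with $\err(h)>\opt+\eps$ is at most $\delta$.
\item (Completeness) If $D\in\MM$, it rejects with probability at most $\delta$.
\end{enumerate}
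\end{definition}

We compare this with a task in which no noise model appears.

\begin{definition}[Anchored Learning]
An \emph{anchored learner of slope $\beta$} receives $\eps,\delta\in(0,1)$ and i.i.d.\ examples $(x,y,f(x))$, where $D$ and the \emph{anchor} $f:X\to\{\pm1\}$ are arbitrary. It either rejects or outputs a hypothesis $h$, computed from $x$ and $f(x)$.
\begin{enumerate}
\item (Soundness) With probability at least $1-\delta$, it either rejects or its output satisfies
\begin{equation}\label{eq:anchored}
\err(h)\le\opt+\beta\dist(h,f)+\eps .
\end{equation}
\item (Completeness) If the marginal is in $\DD$ and $f\in\HH$, it rejects with probability at most $\delta$, \emph{whatever the labels are}.
\end{enumerate}
\end{definition}

Slope $0$ corresponds to testable agnostic learning. A small slope gives an approximation scheme. Indeed, if the anchor has error $C\cdot\opt+\eps$, then \eqref{eq:anchored} and the triangle inequality give $(1-\beta)\err(h)\le(1+C\beta)\opt+2\eps$.

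\medskip\noindent\textbf{The Equivalence.} Our main result (Theorem~\ref{thm:main}) holds for all $\HH$ and $\DD$ and for every model $\MM$ between $\RCN_\eta$ and $\Mas_\eta$:
\begin{quote}
\emph{$\MM$ has an efficient tester-learner if and only if it has an efficient classical learner and there is an efficient anchored learner of slope $1-2\eta$.}
\end{quote}
The last condition does not depend on $\MM$. Hence a tester-learner for RCN can certify the output of any Massart learner at the same rate. The resulting test also tolerates an adversary who removes noise after seeing the entire sample (Corollary~\ref{cor:adaptive}).

\medskip\noindent\textbf{Distribution-Free Testing.} Suppose that $\DD$ contains all distributions and $\HH$ contains both constants. Then testable learning under $\RCN_\eta$ and under $\Mas_\eta$ are equivalent, with no need to assume a classical Massart learner (Theorem~\ref{thm:df}). The analogous statement for classical learning fails for halfspaces under lattice assumptions \cite{BFKV98,DKMR22}. The cost of testing is that of learning, under arbitrary labels, with error $\opt_K+\eps$, where
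\begin{equation}\label{eq:optK}
\opt_K=\inf_{g\in\HH}\min\big\{\FN(g)+K\,\FP(g),\ \FP(g)+K\,\FN(g)\big\},\qquad K=\frac{1-\eta}{\eta}.
\end{equation}
Here $\FP(g)=\pr[g(x)=1,y=-1]$ and $\FN(g)=\pr[g(x)=-1,y=1]$. At $\eta=1/2$ this is the benchmark of agnostic learning. As $\eta\to0$ it becomes the benchmark of reliable learning \cite{KKM12}. It follows that testing RCN for conjunctions, at any inverse-polynomial rate, is at least as hard as learning DNF formulas.

\medskip\noindent\textbf{Gaussian Halfspaces.} To each margin condition we attach a number $b=b(\eps)$, its effective Massart gap. The condition can be tested in time $d^{O(1/b^2)}\poly(1/\eps)$ (Theorem~\ref{thm:upper}). Under a mild regularity condition, statistical query (SQ) algorithms need $d^{\Omega(1/b^2)}$, even if the noise is a known function of the distance to the boundary (Theorem~\ref{thm:sq}). Among these conditions, only those that imply Massart noise escape a superpolynomial lower bound. Table~\ref{tab} lists examples.

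\begin{table}[h]\centering\small
\begin{tabular}{llcc}
\toprule
\textbf{Marginal}&\textbf{Noise Model}&\textbf{Classical Setting}&\textbf{Testable Setting (this work)}\\\midrule
Gaussian&RCN or Massart&$\poly(d,1/\eps,1/\beta)$ \cite{DKTZ20}&$d^{\Theta(1/(\beta+\eps)^2)}$\\
Gaussian&Tsybakov, fixed $\alpha<1$&$\poly(d,1/\eps)$ \cite{DKKTZ21}&$d^{\Theta(1/\eps^{2-2\alpha})}$\\
Gaussian&Logistic or probit&$\poly(d,1/\eps)$ (averaging)&$d^{\Theta(1/\eps)}$\\
Arbitrary&RCN, $\eta\ge1/\poly(d)$&polynomial \cite{BFKV98}&superpolynomial\\
\bottomrule
\end{tabular}
\caption{Learning halfspaces to error $\opt+\eps$. In the Gaussian rows, halfspaces are origin-centered, lower bounds are in the SQ model, and the last column omits $\poly(1/\eps)$ factors. The first row was essentially known up to logarithms in the exponent \cite{DIKL26}. The last row assumes hardness of lattice problems.}\label{tab}
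\end{table}

\subsection{Our Techniques}

\noindent\textbf{Equalizing noise that cannot be estimated.} If the noise function were known, we could turn Massart noise into RCN by flipping more labels. The noise function is arbitrary, so it cannot be learned. However, the modified labels only need to look like RCN to one algorithm, the tester. We therefore train a predictor $q$ of the noise, using the tester itself as the discriminator. We add flips where $q\le\eta$ and remove flips where $q>\eta$. The tester then certifies that the anchor is optimal for the modified labels. Added flips only help the anchor's competitors. Thus all suboptimality of the anchor is accounted for by the flips removed from the explicit region $\{q>\eta\}$. Negating the anchor on that region gives exactly \eqref{eq:anchored}.

\medskip\noindent\textbf{Filtering.} In the distribution-free setting we may also discard examples. This lets us prove a dichotomy for Massart data. Where the predictor is unbalanced, its prediction is correct. Where it is balanced, the noise is statistically close to RCN, so an RCN learner applies.

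\medskip\noindent\textbf{A hidden wave near the boundary.} For the lower bounds, we perturb the labels in a thin band by a high-frequency wave in a hidden direction. The phase varies across the band, so that a zero of the wave follows the boundary of a slightly tilted halfspace. That halfspace then beats the apparent optimum.

\subsection{Related Work}

\noindent\textbf{Testing noise.} The closest works are \cite{GKSV25,DIKL26}. The coupling of Massart noise with RCN appears in \cite{GKSV25} as a device for analyzing a spectral tester, and our reduction makes it algorithmic. Appendix~\ref{app:gauss} is a sharper analysis of their moment test on strips. To our knowledge, the only earlier bound for testing Tsybakov or logistic noise was the agnostic bound $d^{\tilde O(1/\eps^2)}$ \cite{RV23,GKK23}. Through our theorem, testers for Gaussian halfspaces imply approximation schemes of the kind first given in \cite{Dan15}.

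\medskip\noindent\textbf{Refutation.} Vadhan \cite{Vad17} and Kothari and Livni \cite{KL18} showed that refuting uniformly random labels is equivalent to learning. The endpoint $\eta=1/2$ of Theorem~\ref{thm:main}(i) is essentially the theorem of \cite{KL18}. Lange and Qiao \cite{LQ25} obtain refuters for biased labels from testable learners with queries. For distribution shift, distribution-free testable learning is equivalent to reliable learning \cite{KK21,KPSV26}.

\medskip\noindent\textbf{Indistinguishable predictors.} Lemma~\ref{lem:sim} is not new. It is a form of multi-sample outcome indistinguishability \cite{DKRRY21}, which builds on \cite{TTV09,HKRR18}. Such predictors have been used to make labels look uniform, by reweighting \cite{CDV24,CGKR25} and by noisy channels \cite{GPT26}. The weights in Lemma~\ref{lem:optK} are of the kind used there for hardcore measures. Our main reduction uses a channel with a biased output, and it relies on the direction in which the channel moves each label.

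\medskip\noindent\textbf{Other connections.} Semidefinite certificates are often robust to monotone adversaries \cite{FK01}, and subsampling is a general defense against adaptive ones \cite{BV25}. Our lower bounds adapt the hidden-direction constructions used for agnostic learning \cite{DKPZ21,DKR23,Tie23}.

\section{From Testers to Learners}

\noindent\textbf{Notation.} We write $u(x)=\E[y\mid x]$ and $t_+=\max(t,0)$. Running times count real arithmetic operations and include the time to evaluate the output. \emph{Efficient} means $\poly(d,1/\eps,1/\delta)$, where $d$ is the size parameter of the domain. Statements about efficient algorithms assume $\eta,\beta\ge1/\poly(d)$. We suppress the dependence on $\delta$. All estimates use fresh examples and Hoeffding's inequality. We run estimates and subroutines with failure probabilities that sum to $\delta$, and we condition on their success. A subroutine whose promise fails is stopped at its time bound.

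\subsection{Warm-up: Refuters and Predictors}

We use only the following consequence of testability. A \emph{refuter} at rate $\eta$ is a family of tests $R_\eps$ on i.i.d.\ examples. The test $R_\eps$ accepts every $D\in\RCN_\eta$ with probability at least $0.9$, and accepts every $D$ with $\opt<\eta-\eps$ with probability at most $0.1$.

\begin{lemma}\label{lem:refuter}
One call to a tester-learner for $\RCN_\eta$ with accuracy $\eps/2$ yields $R_\eps$.
\end{lemma}
\begin{proof}
Reject if the tester-learner does. Otherwise estimate the error of its output within $\eps/4$, and accept if the estimate is at least $\eta-\eps/4$. Under RCN, every classifier has error at least $\eta$. If $\opt<\eta-\eps$, the output has error less than $\eta-\eps/2$.
\end{proof}

Given Massart data and the noise function $\nu$, we could flip each correct label with probability $(\eta-\nu(x))/(1-\nu(x))$ and run the refuter on the result. The next lemma supplies a substitute for $\nu$.

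Let $(x,z)$ be a random pair with $z\in\{0,1\}$, and let $q$ be a $[0,1]$-valued function of $x$. A \emph{real triple} is $(x,q(x),z)$. A \emph{simulated triple} is $(x,q(x),\tilde z)$ with $\tilde z\sim\Ber(q(x))$. We say that $q$ \emph{$\gamma$-fools} a randomized test if the test's acceptance probabilities on i.i.d.\ real triples and on i.i.d.\ simulated triples differ by at most $\gamma$.

\begin{lemma}[Simulation; see Appendix~\ref{app:sim}]\label{lem:sim}
Consider $O(1)$ tests, each reading $m$ triples and running in time $T$. From samples of $(x,z)$, one can compute a function $q$ that $\gamma$-fools all of them in time $\poly(m,T,1/\gamma)$.
\end{lemma}

A $[0,1]$-valued statistic of one triple defines a test that accepts with that probability. So we can also require its real and simulated expectations to agree within $\gamma$.

\subsection{The Equivalence}

\begin{theorem}[Main Result]\label{thm:main}
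Fix any $\HH$, any $\DD$ and $\eta\in(0,1/2)$, and let $\beta=1-2\eta$.
\begin{enumerate}
\item[(i)] A refuter at rate $\eta$ for which $R_{\eps/2}$ runs in time $T$ yields an anchored learner of slope $\beta$ that runs in time $\poly(T,1/\eps)$. In particular, an efficient tester-learner for $\RCN_\eta$ yields an efficient anchored learner of slope $\beta$.
\item[(ii)] Let $\MM\subseteq\Mas_\eta$. An efficient anchored learner of slope $\beta$ and an efficient classical learner for $\MM$ yield an efficient tester-learner for $\MM$. It outputs the hypothesis of the classical learner.
\end{enumerate}
Hence, if $\RCN_\eta\subseteq\MM\subseteq\Mas_\eta$, then $\MM$ has an efficient tester-learner if and only if both learners in (ii) exist.
\end{theorem}

For an anchor $f$, let $z=\one[y\ne f(x)]$. If $h$ differs from $f$ exactly on $B$, then $\err(f)-\err(h)=\E[\one_B(2z-1)]$. Therefore
\begin{equation}\label{eq:Gamma}
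\Gamma(f,h):=\err(f)-\err(h)+\beta\dist(h,f)=2\E[\one_B(z-\eta)].
\end{equation}
The guarantee \eqref{eq:anchored} says that $\err(f)\le\opt+\Gamma(f,h)+\eps$. So if $f$ is far from optimal, then $B$ is an explicit region where its error rate exceeds $\eta$.

Define the \emph{equalizing channel}, which maps $p\in[0,1]$ and a bit $z$ to a bit $z'$, by
\[
z'=\begin{cases} z\vee\Ber\big(\frac{\eta-p}{1-p}\big)&\text{if }p\le\eta,\\[2pt] z\wedge\Ber\big(\frac\eta p\big)&\text{if }p>\eta.\end{cases}
\]
If $z\sim\Ber(p)$, then $z'\sim\Ber(\eta)$. Let $y'=(1-2z')f(x)$ be the corresponding label. Let $D_f$ be the distribution that has the marginal of $D$ and is labeled by $f$ with RCN of rate $\eta$. We can sample from $D_f$ without looking at the labels of $D$.

\begin{algo}[Anchored learner]\label{alg}\leavevmode
\begin{enumerate}
\item Estimate within $0.05$ the probability that $R=R_{\eps/2}$ accepts $D_f$. Reject if the estimate is below $0.8$.
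\item Apply Lemma~\ref{lem:sim} to the pair $((x,f(x)),z)$ with $\gamma=\eps/6$. The tests apply the channel to each triple, with $p$ equal to the value of $q$. The first test runs $R$ on the examples $(x,y')$. The other two are the statistics $z'$ and $z'\one[p>\eta]$.
\item Let $B=\{q>\eta\}$. Output the hypothesis $h$ that equals $-f$ on $B$ and $f$ elsewhere.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) If the marginal is in $\DD$ and $f\in\HH$, then $D_f\in\RCN_\eta$ and Step~1 does not reject. This proves completeness.

Now let $D$ and $f$ be arbitrary, and suppose that Step~1 does not reject. Then $R$ accepts $D_f$ with probability at least $0.75$. On simulated triples, $(x,y')$ has law exactly $D_f$. Let $D'$ be its law on real triples. The test $R$ accepts $D'$ with probability at least $0.75-\gamma>0.1$, so every $g\in\HH$ has $\err_{D'}(g)\ge\eta-\eps/2$. The two statistics give
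\[
\err_{D'}(f)=\E[z']\le\eta+\gamma,\qquad \E[\one_Bz']\ge\eta\pr[B]-\gamma .
\]
Fix $g\in\HH$ and let $A=\{g\ne f\}$. Then $\E[\one_A(2z'-1)]=\err_{D'}(f)-\err_{D'}(g)\le\eps/2+\gamma$. The difference $z-z'$ is nonnegative on $B$ and nonpositive outside $B$, so $\one_A(z-z')\le\one_B(z-z')$ pointwise. Therefore
\begin{align*}
\err(f)-\err(g)&=\E[\one_A(2z'-1)]+2\E[\one_A(z-z')]\\
&\le\eps/2+\gamma+2\E[\one_B(z-z')]\\
&\le\eps/2+3\gamma+2\E[\one_B(z-\eta)]=\eps+\Gamma(f,h).
\end{align*}
This is \eqref{eq:anchored}. The running time follows from Lemma~\ref{lem:sim}.

(ii) Suppose that the anchored learner uses $N$ examples at accuracy $\eps/4$, and let $\kappa=\min(\eps/8,\delta/(4N))$. Run the classical learner with accuracy $\beta\kappa$ to obtain $f$. Run the anchored learner with anchor $f$, and reject if it does. Otherwise estimate $\Gamma(f,h)$ within $\eps/4$. Output $f$ if the estimate is at most $\eps/2$, and reject if it is larger.

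If we output $f$, then $\err(f)\le\opt+\Gamma(f,h)+\eps/4\le\opt+\eps$. For completeness, let $D\in\MM$ have target $f^*$. Massart noise gives $\err(f)-\opt\ge\beta\dist(f,f^*)$, so $\dist(f,f^*)\le\kappa$. Except with probability $\delta/4$, the anchored learner sees the same input as it would with anchor $f^*\in\HH$, on which it does not reject. Since $z\le\one[y\ne f^*(x)]+\one[f(x)\ne f^*(x)]$, equation \eqref{eq:Gamma} gives $\Gamma(f,h)\le2\kappa\le\eps/4$ for every $h$. So we output $f$.
\end{proof}

\subsection{Adaptive Adversaries and Weaker Noise Conditions}

The tester of \cite{GKSV25} is sound on arbitrary datasets, and its spectral test was designed to tolerate the removal of noisy points. Every refuter yields a randomized test with both features.

\begin{corollary}\label{cor:adaptive}
An efficient refuter at rate $\eta$ yields an efficient test on pairs $(S,f)$, where $S$ is a labeled dataset of size $n$. Each of the following holds with probability at least $1-\delta$.
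\begin{enumerate}
\item For any $S$ and $f$, the test rejects if some $g\in\HH$ has $\err_S(g)<\err_S(f)-\eps$.
\item Let $n$ be a sufficiently large polynomial. Draw $n$ examples from a distribution in $\RCN_\eta$ with target $f$. Let an adversary inspect them and correct any subset of the wrong labels. Then the test accepts the resulting pair $(S,f)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg} with accuracy $\eps/2$ on $N$ uniform draws from $S$. Accept if it does not reject and $\Gamma(f,h)\le\eps/2$ on $S$. The first claim is \eqref{eq:anchored} for the uniform distribution on $S$.

For the second claim, the drawn indices are distinct except with probability $N^2/n$. Their features are then i.i.d., so Step~1, which ignores labels, does not reject. Let $z_i^0\ge z_i$ be the original flips. Condition on all features, the indices and the algorithm's coins, which are independent of $z^0$. The output $B$ is now one of at most $2^N$ fixed sets, one for each labeling of the draws. By Hoeffding's inequality, all of them satisfy $\frac2n\sum_i\one_B(x_i)(z_i^0-\eta)\le\eps/2$, except with probability $2^Ne^{-\eps^2n/8}$. Now apply \eqref{eq:Gamma}.
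\end{proof}

If a proper constant-factor learner is available, we can move the anchor repeatedly. At the price of a constant factor in $\beta$, this removes the need for a Massart learner and allows the Massart condition to fail on part of the domain.

\begin{theorem}\label{thm:near}
Suppose there is an anchored learner of slope $\beta$. Suppose also that there is a proper learner with error $C\cdot\opt+\eps$, where $C\ge1$, for arbitrary labels and marginals in $\DD$. Then $O(\log(2/\eps))$ calls to each, with accuracy $\eps/20$, yield a tester-learner with accuracy $\eps$ that accepts every $D$ with marginal in $\DD$ for which some $f^*\in\HH$ satisfies
\begin{equation}\label{eq:near}
\E\big[\big((2C+3)\beta-f^*(x)u(x)\big)_+\big]\le\eps/3 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\kappa=\eps/20$ and $\rho=\eps/3$. Start from any output $f_0\in\HH$ of the proper learner. Let $h_t$ be the output of the anchored learner with anchor $f_t$, and reject if it rejects. Let $f_{t+1}$ be the output of the proper learner on examples $(x,h_t(x))$. At $t=\lceil\log_2(1/\kappa)\rceil$, estimate $\beta\dist(h_t,f_t)$ within $\kappa$. Output $h_t$ if the estimate is at most $0.85\eps$, and reject otherwise. Soundness follows from \eqref{eq:anchored}.

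Assume \eqref{eq:near}, and put $a_t=\beta\dist(f_t,f^*)$ and $e_t=\beta\dist(h_t,f^*)$. Since $\err(h_t)-\err(f^*)=\E[\one_{h_t\ne f^*}f^*u]$,
\[
(2C+3)e_t-\rho\le\err(h_t)-\err(f^*)\le e_t+a_t+\kappa .
\]
Thus $(C+1)e_t\le(a_t+\rho+\kappa)/2$. The proper learner gives $a_{t+1}\le(C+1)e_t+\kappa\le(a_t+\rho+3\kappa)/2$. At the last step, $a_t\le2^{-t}+\rho+3\kappa\le\rho+4\kappa$ and $e_t\le(2\rho+5\kappa)/4$. Hence $\beta\dist(h_t,f_t)\le a_t+e_t<0.8\eps$, and we output $h_t$.
\end{proof}

\section{Distribution-Free Testing}

In this section $\DD$ contains all distributions, $\HH$ contains both constant functions, and $K=(1-\eta)/\eta$. An \emph{$\opt_K$-learner} outputs, for every $D$, a hypothesis with error at most $\opt_K+\eps$, where $\opt_K$ is defined in \eqref{eq:optK}.

\begin{theorem}\label{thm:df}
The following are equivalent.
\begin{enumerate}
\item[(a)] There is an efficient tester-learner for $\RCN_\eta$.
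\item[(b)] There is an efficient tester-learner for $\Mas_\eta$.
\item[(c)] There are an efficient $\opt_K$-learner and an efficient classical learner for $\RCN_\eta$.
\end{enumerate}
Moreover, an efficient $\opt_K$-learner alone yields an efficient tester-learner for $\Mas_{\eta'}$ whenever $\eta-\eta'\ge1/\poly(d)$.
\end{theorem}

\subsection{Proof of the Characterization}

A \emph{refuter for the constant $-1$} is a refuter that is required to accept only when the target is $-1$. That is, it must accept whenever $y$ is independent of $x$ and $\pr[y=1]=\eta$. Refuters for the constant $+1$ are defined symmetrically. In this section $z=\one[y=1]$. Call a pair of efficiently computable functions $a_0,a_1:[0,1]\to[0,1]$ \emph{balanced} if $p\,a_1(p)=(1-p)\,a_0(p)$ for all $p$.

\begin{lemma}[Filtering]\label{lem:filter}
Suppose there is an efficient refuter for the constant $-1$. For every balanced pair and $\kappa\in(0,1)$, there is a test with running time $\poly(d,1/\kappa)$ such that every $q$ that $\frac12$-fools it satisfies
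\begin{equation}\label{eq:filter}
\E[\one_{g=1}\,a_1(q)z]\le K\E[\one_{g=1}\,a_0(q)(1-z)]+\kappa\qquad\text{for all }g\in\HH.
\end{equation}
A refuter for $+1$ gives the mirror inequality $\E[\one_{g=-1}\,a_0(q)(1-z)]\le K\E[\one_{g=-1}\,a_1(q)z]+\kappa$.
\end{lemma}
\begin{proof}
The test keeps a triple $(x,p,1)$ with probability $\eta a_1(p)$ and a triple $(x,p,0)$ with probability $(1-\eta)a_0(p)$. Let $m$ be large enough to run $R_{\eta\kappa/2}$ and to estimate a frequency within $\eta\kappa/4$ with probability $0.99$. The test reads $O(m/(\eta\kappa))$ triples and accepts if fewer than $m$ are kept. Otherwise it takes the first $m$ kept examples. It accepts if their fraction of positive labels is at most $\eta+\eta\kappa/4$ and $R_{\eta\kappa/2}$ accepts them.

On simulated triples, the kept labels are independent of $x$ and positive with probability $\eta$, because the pair is balanced. So the test accepts with probability at least $0.89$.

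On real triples, let $\mu$ be the probability of keeping a triple, and let $D'$ be the law of a kept example. If $g$ violates \eqref{eq:filter}, then
\[
\mu\big(\pr_{D'}[y=1]-\err_{D'}(g)\big)=\E\big[\one_{g=1}\big(\eta a_1(q)z-(1-\eta)a_0(q)(1-z)\big)\big]>\eta\kappa .
\]
Both factors on the left therefore exceed $\eta\kappa$. So enough triples are kept with probability $0.99$, and either $\pr_{D'}[y=1]>\eta+\eta\kappa/2$ or $\err_{D'}(g)<\eta-\eta\kappa/2$. In both cases the test accepts with probability at most $0.11$, so $q$ does not $\frac12$-fool it. The mirror inequality follows by exchanging the labels.
\end{proof}

\begin{lemma}\label{lem:optK}
Efficient refuters for both constants exist if and only if an efficient $\opt_K$-learner exists.
\end{lemma}
\begin{proof}
Assume the refuters exist. The pair $a_1(p)=\min(1,\frac{1-p}p)$, $a_0(p)=\min(1,\frac p{1-p})$ is balanced. Let $h=1$ where $q>1/2$ and $h=-1$ elsewhere. On simulated triples, the three statistics $\one[h\ne y]$, $a_1(q)z$ and $a_0(q)(1-z)$ all have mean $\E[\min(q,1-q)]$. Choose $q$ to $(\eps/4)$-fool these statistics and both tests of Lemma~\ref{lem:filter} with $\kappa=\eps/2$. For every $g\in\HH$, splitting on the value of $g$ gives
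\begin{equation}\label{eq:oneside}
\err(h)\le\E[a_1(q)z]+\eps/2\le\FN(g)+K\,\FP(g)+\eps .
\end{equation}
This uses only the refuter for $-1$. The mirror inequality gives the other term of \eqref{eq:optK}.

Conversely, we build a refuter for $-1$; the other one is symmetric. By estimating $\pi=\pr[y=1]$, we may reject if $|\pi-\eta|>\eps/4$ while continuing if $\pi=\eta$. Keep every positive example, and keep each negative example with probability $1/K$. The kept mass is $\mu=\pi+(1-\pi)/K$, which is at least $\max(\eta,2\eta-\eps/4)$.

If $y$ is independent of $x$ and $\pi=\eta$, the kept labels are uniform and every classifier has error $1/2$. If $\opt<\eta-\eps$, the kept distribution has $\opt_K<(\eta-\eps)/\mu\le1/2-\eps/2$. Running the learner with accuracy $\eps/4$ and estimating its error separates these cases.
\end{proof}

\begin{lemma}\label{lem:massart}
Efficient refuters for both constants yield an efficient classical learner for $\Mas_{\eta'}$ whenever $\eta-\eta'\ge1/\poly(d)$. Together with an efficient classical learner for $\RCN_\eta$, they yield one for $\Mas_\eta$.
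\end{lemma}
\begin{proof}
Let $D\in\Mas_\eta$ have target $f^*$, and let $s(x)=\eta-\nu(x)\ge0$. We choose $\tau$ and $\kappa$ below. For each $\theta\in\{0,\tau\}$, we use the balanced pair $a_1=(1-p)\chi(p)$, $a_0=p\chi(p)$ twice: in \eqref{eq:filter} with $\chi(p)=\one[1-2p\ge-\theta]$, and in the mirror inequality with $\chi(p)=\one[2p-1\ge-\theta]$. Let $q$ fool these four tests, and take $g=f^*$.

Where $f^*=1$ we have $\E[z\mid x]=1-\eta+s$, so
\[
\E[(1-q)z-Kq(1-z)\mid x]=(1-\eta)(1-2q)+s(1-q+Kq)\ge(1-\eta)(1-2q)+s .
\]
The case $f^*=-1$ is symmetric. Put $\Delta=f^*\cdot(1-2q)$. Adding the two inequalities gives
\begin{equation}\label{eq:dichotomy}
\E\big[\one_{\Delta\ge-\theta}\big((1-\eta)\Delta+s\big)\big]\le2\kappa\qquad\text{for }\theta\in\{0,\tau\}.
\end{equation}
Let $h=1$ where $q>1/2$ and $h=-1$ elsewhere. If $h(x)\ne f^*(x)$, then $\Delta(x)=|1-2q(x)|$. So the case $\theta=0$ gives $\E[\one_{h\ne f^*}(|1-2q|/2+s)]\le2\kappa$. Under $\Mas_{\eta'}$ we have $s\ge\eta-\eta'$, and $\kappa=\eps(\eta-\eta')/2$ proves the first claim.

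For the second claim, let the RCN learner use $m$ examples at accuracy $\eps$. Set $\tau=\eps^2\delta/m$ and $\kappa=\eps\tau/4$, and let $U=\{|1-2q|\le\tau\}$. By the preceding bound, $\pr[h\ne f^*,\,x\notin U]\le4\kappa/\tau=\eps$. By estimating $\pr[U]$, we learn either that $\pr[U]\le2\eps$ or that $\pr[U]\ge\eps$. In the first case we output $h$.

In the second case, \eqref{eq:dichotomy} with $\theta=\tau$ gives $\E[\one_Us]\le2\kappa+\tau$, so $\E[s\mid U]\le2\eps\delta/m$. This conditional expectation is the total variation distance between $D$ conditioned on $U$ and the RCN distribution with the same marginal and target. Hence the RCN learner, run on $m$ examples from $U$, has excess error $O(\eps)$ on $U$ with probability $1-O(\delta)$. Output its hypothesis on $U$ and $h$ elsewhere, and rescale $\eps$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:df}]
Clearly (b) implies (a). Lemmas~\ref{lem:refuter} and~\ref{lem:optK} show that (a) implies (c). Now assume there is an $\opt_K$-learner. Lemma~\ref{lem:optK} gives refuters for both constants. With the matching refuter, Algorithm~\ref{alg} handles a constant anchor on any distribution without rejecting.

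For a general anchor $f$, run it on $D$ conditioned on $f=1$ and on $D$ conditioned on $f=-1$, keeping $f$ unchanged on a part of mass $O(\eps)$. Averaging the two guarantees against each $g\in\HH$ gives \eqref{eq:anchored} with $O(\eps)$ in place of $\eps$. Lemma~\ref{lem:massart} and Theorem~\ref{thm:main}(ii) now show that (c) implies (b), and they also prove the last claim.
\end{proof}

\subsection{Hardness at Every Noise Rate}

\begin{corollary}\label{cor:hard}
If $\RCN_\eta$ has an efficient distribution-free tester-learner for some $\eta\ge1/\poly(d)$, then unions of $k$ concepts from $\HH$ are PAC learnable in time $\poly(d,k,1/\eps)$.
\end{corollary}
\begin{proof}
We argue as \cite{KKM12} do for reliable learning. If the union has mass $\pi$, one of its members has $\FP=0$ and $\FN\le(1-1/k)\pi$. Since $\min\{1-\pi,(1-1/k)\pi\}\le\frac12-\frac1{4k}$, either the constant $1$ or the output of the $\opt_K$-learner has error at most $\frac12-\frac1{8k}$. Boosting \cite{Sch90} completes the proof.
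\end{proof}

For conjunctions, this would learn DNF formulas. For halfspaces, it would learn intersections of polynomially many halfspaces, and hence solve the $\tilde O(n^{1.5})$-unique shortest vector problem in polynomial time \cite{KS09}. For conjunctions one can also amplify the noise rate almost to $1/2$.

\begin{corollary}
If conjunctions on $\{0,1\}^d$ have an efficient distribution-free tester-learner for RCN of rate $\eta(d)\ge1/\poly(d)$, then they are agnostically learnable to error $\opt+\eps$ in time $d^{\tilde O(1/\eps)}$.
\end{corollary}
\begin{proof}
Choose $t=O(\log(d/\eps)/\eps)$ so that the rate $\eta=\eta(td)$ has $K\le(1+\eps)^t$. We build a refuter for the constant $-1$, with accuracy $\kappa$, at the rate $\eta'$ defined by $(1-\eta')/\eta'=1+\eps$. As before, we may assume $|\pr[y=1]-\eta'|\le\kappa/2$.

Let $Q$ and $P$ be the laws of the positive and negative points, and write $Q(g)=\pr_Q[g=1]$ and $P(g)=\pr_P[g=1]$. In dimension $td$, generate a positive example from $Q^t$ with probability $\eta$, and a negative example from $P^t$ otherwise. If $P=Q$, this is RCN with target $-1$. If $\err(g)<\eta'-\kappa$, then $Q(g)>(1+\eps)P(g)+\kappa$, so $Q(g)^t>KP(g)^t+\kappa^t$. The conjunction of $t$ copies of $g$ then has error less than $\eta-\eta\kappa^t$.

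Thus $R_{\eta\kappa^t}$ separates the two cases. Applying \eqref{eq:oneside} at rate $\eta'$ requires $\kappa=\Theta(\eps)$ and gives error $\opt+2\eps$ in time $\poly(td)\,\kappa^{-O(t)}=d^{\tilde O(1/\eps)}$.
\end{proof}

\section{Tight Bounds for Gaussian Halfspaces}

Now let $\HH$ be the class of origin-centered halfspaces in $\R^d$, $d\ge2$, and let $\DD$ contain only the standard Gaussian. Write $Z$ for a standard normal variable and $\varphi$ for its density.

\begin{definition}[Margin Conditions]
A \emph{profile} is a nondecreasing function $\sigma:(0,\infty)\to[0,1]$. It is \emph{$L$-doubling}, for $L\ge1$, if $\sigma(2t)\le L\sigma(t)$ for all $t$. The model $\Link_\sigma$ requires $u(x)=\sign(v\cdot x)\,\sigma(|v\cdot x|)$ for some unit vector $v$. The larger model $\Margin_\sigma$ requires that some $f^*\in\HH$ satisfy $\pr[f^*(x)u(x)<t]\le\pr[\sigma(|Z|)<t]$ for all $t\in\R$. The \emph{effective gap} is
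\[
b=b_\sigma(\eps)=\max\big\{a\in[0,1]:\ \E[(a-\sigma(|Z|))_+]\le\eps\big\}\ \ge\ \eps .
\]
\end{definition}

The following profiles are doubling.
\begin{itemize}
\item For $\sigma\equiv\beta$, the two models are RCN and Massart noise, and $b=\min(1,\beta+\eps)$.
\item The logistic and probit links have $\sigma(t)=\Theta(t)$ near $0$, so $b=\Theta(\sqrt\eps)$.
\item The Tsybakov condition $\pr[f^*u\le t]\le At^{\alpha/(1-\alpha)}$ for $t\ge0$, with $A\ge1$, is $\Margin_\sigma$ for $\sigma(t)=(\pr[|Z|\le t]/A)^{(1-\alpha)/\alpha}$. Here $b=\Theta(\eps^{1-\alpha})$.
\end{itemize}

\begin{theorem}[Upper Bound]\label{thm:upper}
For every profile $\sigma$, the model $\Margin_\sigma$ has a tester-learner that, given $b=b_\sigma(\eps)$, runs in time $d^{O(1/b^2)}\poly(1/\eps)$. Its hypothesis need not be a halfspace.
\end{theorem}
\begin{proof}
There is a proper $\poly(d,1/\eps)$-time learner with error $C\cdot\opt+\eps$ under the Gaussian, for an absolute constant $C$ \cite{ABL17}. Let $\beta=b/(3(2C+3))$. Lemma~\ref{lem:gauss} gives a refuter at rate $(1-\beta)/2$ with running time $d^{O(1/\beta^2)}\poly(1/\eps)$. Theorem~\ref{thm:main}(i) turns it into an anchored learner. By stochastic domination and convexity, every $D\in\Margin_\sigma$ satisfies
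\[
\E[(b/3-f^*u)_+]\le\E[(b/3-\sigma(|Z|))_+]\le\eps/3 .
\]
Theorem~\ref{thm:near} now applies.
\end{proof}

\subsection{The Hard Instances}

Let $\sigma$ be $L$-doubling. From now on, constants may depend on $L$. Assume that $b$ is at most a sufficiently small constant $b_0$, and set $r=\eps/b\le1$. Then $\sigma(r)\le b$, since otherwise $\eps=\E[(b-\sigma(|Z|))_+]\le b\pr[|Z|\le r]<br=\eps$.

Write $x=(x_1,x')$. Let $D_0\in\Link_\sigma$ have conditional mean $u_0(x)=\sign(x_1)\sigma(|x_1|)$. Its Bayes error $e_0$ is attained by $f=\sign(x_1)$. For a unit vector $w\in\R^{d-1}$, put $\xi=w\cdot x'$. Let $D_w$ have Gaussian marginal and conditional mean
\begin{equation}\label{eq:planted}
u_w(x)=u_0(x)+\tfrac14\one[|x_1|\le r]\,\psi(x_1,\xi),\qquad\text{where }\ \big|\psi(x_1,\xi)-\sin\big(\omega(\xi+x_1/r)\big)\big|\le\frac1{10\omega}.
\end{equation}
We choose $\psi$ and the frequency $\omega\ge10$ later. Note that $|u_w|\le1$, because $|u_0|\le b$ on the band.

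\begin{lemma}\label{lem:plant}
There is a constant $c>0$ such that if $10\le\omega\le c/b$, then $D_w$ has $\opt\le e_0-4\eps$.
\end{lemma}
\begin{proof}
Let $g=\sign(x_1+r\xi)$. If $g\ne f$, then $|x_1|\le r|\xi|$. Doubling gives $\sigma(rt)\le Lb\max(1,t)^{\log_2L}$. Hence
\[
\E[fu_0]-\E[gu_0]=2\E[\sigma(|x_1|)\one_{g\ne f}]\le2\E\big[r|\xi|\,\sigma(r|\xi|)\big]=O(rb)=O(\eps).
\]
Next fix $s=x_1/r\in[-1,1]$ and let $F(t)=\varphi(t-s)+\varphi(t+s)$. Integrating by parts twice,
\[
\E_\xi\big[\sign(\xi+s)\sin(\omega(\xi+s))\big]=\int_0^\infty F(t)\sin(\omega t)\,dt=\frac{F(0)}\omega-\frac1{\omega^2}\int_0^\infty F''(t)\sin(\omega t)\,dt .
\]
We have $F(0)\ge2\varphi(1)>0.48$ and $\int_0^\infty|F''|\le\int_\R|\varphi''|=4\varphi(1)<1$. So this expectation is at least $0.38/\omega$, and $\E_\xi[g\psi]\ge0.28/\omega$. The band has mass at least $0.68r$. Therefore $\E[gu_w]-\E[fu_0]\ge r/(25\omega)-O(\eps)$. Since $r/\omega\ge\eps/c$, this is at least $8\eps$ for small $c$. The claim follows from $\err(g)=(1-\E[gu_w])/2$.
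\end{proof}

\subsection{Cryptographic Hardness}

We use the hardness of continuous LWE, rescaled to the standard Gaussian.

\begin{fact}[\cite{BRST21}]\label{fact:clwe}
Let $w$ be a uniformly random unit vector in $\R^n$ and let $\omega=6\sqrt n$. Consider i.i.d.\ pairs $(x',\phi)$ with $x'$ standard Gaussian. In the first case, $\phi$ is independent of $x'$ and uniform modulo $2\pi$. In the second, $\phi=\omega\,w\cdot x'+Z\bmod2\pi$. A polynomial-time algorithm that distinguishes the cases with constant advantage yields a polynomial-time quantum algorithm for $\mathrm{GapSVP}$ with approximation factor $\tilde O(n)$.
\end{fact}

\begin{theorem}
Let $\sigma$ be $L$-doubling and efficiently computable. If $b_\sigma(\eps)\le c/(6\sqrt d)$ and $d$ is large, then a tester-learner for $\Link_\sigma$ with running time $T$ distinguishes the cases of Fact~\ref{fact:clwe}, with $n=d-1$, in time $\poly(T,d,1/\eps)$.

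Hence, unless that lattice problem is in quantum polynomial time, there is no $\poly(d,1/\eps)$-time tester-learner for logistic noise, probit noise, or Tsybakov noise with any fixed $\alpha<1$.
\end{theorem}
\begin{proof}
Given $(x',\phi)$, draw a standard normal $x_1$ and a label with mean
\[
u_0(x)+\tfrac{\sqrt e}4\,\one[|x_1|\le r]\sin(\phi+\omega x_1/r).
\]
In the first case this produces $D_0$. Since $\E[\sin(t+Z)]=e^{-1/2}\sin t$, in the second case it produces $D_w$ with $\psi=\sin(\omega(\xi+x_1/r))$. On $D_0$, the tester-learner outputs a hypothesis, which has error at least $e_0$. On $D_w$, Lemma~\ref{lem:plant} shows that it rejects or has error at most $e_0-3\eps$. Estimating its error and $e_0$ within $\eps/2$ separates the cases. For each listed model, the condition on $b$ holds for some $\eps=1/\poly(d)$.
\end{proof}

\subsection{SQ Lower Bounds}

An SQ algorithm with tolerance $\tau$ accesses $D$ only through queries $G:\R^d\times\{\pm1\}\to[-1,1]$. Each is answered by an arbitrary value within $\tau$ of $\E_D[G]$. We use the Gaussian inequality
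\begin{equation}\label{eq:hyper}
\|p\|_2\le3^k\|p\|_1\qquad\text{for polynomials $p$ of degree at most }k.
\end{equation}
It follows from H\"older's inequality and hypercontractivity, $\|p\|_4\le3^{k/2}\|p\|_2$ \cite{OD14}. Let $H_j$ denote the orthonormal Hermite polynomials.

\begin{theorem}\label{thm:sq}
Let $\sigma$ be $L$-doubling and let $d^{-1/5}\le b=b_\sigma(\eps)\le b_0$. Every SQ tester-learner for $\Link_\sigma$ with $\delta\le1/10$ makes $2^{\Omega(\sqrt d)}$ queries or uses tolerance at most $\eps\cdot d^{-\Omega(1/b^2)}$.
\end{theorem}
\begin{proof}
Let $\omega=c/b$ and $k=\lfloor\omega^2/12\rfloor$. We first choose $\psi$ orthogonal to all polynomials in $\xi$ of degree at most $k$. We have $|\E[e^{i\omega Z}H_j(Z)]|^2=e^{-\omega^2}\omega^{2j}/j!$. The sum over $j\le k$ is a Poisson tail, which is at most $2^ke^{-\omega^2/2}$. By \eqref{eq:hyper}, every $p$ of degree at most $k$ satisfies
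\[
|\E[p(Z)e^{i\omega Z}]|\le(3\sqrt2)^ke^{-\omega^2/4}\|p\|_1\le e^{-\omega^2/8}\|p\|_1\le\|p\|_1/(20\omega).
\]
By the Hahn--Banach theorem, the functional $p\mapsto\E[p(Z)\sin\omega Z]$ is represented by a function bounded by $1/(20\omega)$. Subtracting that function from $\sin\omega\xi$ gives a function $S(\xi)$ orthogonal to these polynomials. Obtain $S'$ from $\cos\omega\xi$ in the same way. Then $\psi=S(\xi)\cos(\omega x_1/r)+S'(\xi)\sin(\omega x_1/r)$ satisfies \eqref{eq:planted}.

Take a set $W$ of $2^{\Omega(\sqrt d)}$ unit vectors with $|w\cdot w'|\le d^{-1/4}$ for distinct $w,w'\in W$; random vectors have this property. Let $\Delta_w=u_w-u_0$. This function is bounded by $1$ and supported on a band of mass at most $r$. For each $x_1$, its Hermite expansion in $\xi$ starts above degree $k$. Since $\E[H_i(w\cdot x')H_j(w'\cdot x')]=\one_{i=j}(w\cdot w')^j$,
\[
\E[\Delta_w^2]\le r,\qquad|\E[\Delta_w\Delta_{w'}]|\le rd^{-k/4}\quad(w\ne w').
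\]
For a query $G$, we have $\E_{D_w}[G]-\E_{D_0}[G]=\E[G_1\Delta_w]$, where $G_1(x)=\frac12(G(x,1)-G(x,-1))\one[|x_1|\le r]$ has $\E[G_1^2]\le r$. Suppose that this difference exceeds $\tau=2rd^{-k/8}$ in absolute value for $N$ vectors $w$. Applying Cauchy--Schwarz to their signed sum gives $N^2\tau^2\le r^2(N+N^2d^{-k/4})$. Hence $N\le d^{k/4}$. For small $b_0$, we have $\tau=\eps\cdot d^{-\Omega(1/b^2)}\le\eps$.

Consider an algorithm with tolerance at least $\tau$ and at most $|W|d^{-k/4}/2-1$ queries. Answer every query by its expectation under $D_0$. With probability at least $0.9$, the algorithm outputs some $h$. Count $\one[h(x)\ne y]$ as one more query. For at least half of the vectors $w\in W$, all answers are also valid for $D_w$. For these $w$, the error of $h$ under $D_w$ is at least $e_0-\tau\ge\opt+3\eps$, by Lemma~\ref{lem:plant}. So soundness fails on some $D_w$ with probability at least $0.45$. Finally, $k=O(d^{2/5})$ gives $|W|d^{-k/4}=2^{\Omega(\sqrt d)}$.
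\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:sq} apply to every model between $\Link_\sigma$ and $\Margin_\sigma$. For a fixed doubling profile, they give a dichotomy. If $\inf\sigma>0$, the model implies Massart noise and is testable in polynomial time. If $\inf\sigma=0$, then $b_\sigma(\eps)\to0$ as $\eps\to0$, and no SQ tester-learner has complexity $\poly(d,1/\eps)$.

\appendix

\section{The Simulation Lemma}\label{app:sim}

We prove Lemma~\ref{lem:sim} by the standard combination of a hybrid argument and a squared-loss potential. Let $\tau=\gamma/m$, and start from $q\equiv1/2$.

Given the current $q$, draw an \emph{auditor} as follows. Choose uniformly a test $\mathcal T$, a position $i\in[m]$ and a sign. Fill the positions before $i$ with real triples and those after $i$ with simulated triples, and fix the coins of $\mathcal T$. Define
\[
c(x,p)=\pm\big[\mathcal T(\ldots,(x,p,1),\ldots)-\mathcal T(\ldots,(x,p,0),\ldots)\big]\in\{-1,0,1\}.
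\]
The \emph{score} of $c$ is $\E[c(x,q(x))(z-q(x))]\in[-1,1]$. For fixed $\mathcal T$ and $i$ and the positive sign, the expected score is the difference between the acceptance probabilities of two consecutive hybrids. These differences telescope over $i$. So if $q$ fails to $\gamma$-fool $\mathcal T$, then for one of the signs the expected score exceeds $\tau$. A random auditor then has score at least $\tau/2$ with probability $\Omega(\tau)$.

In each round, draw $O(\tau^{-1}\log(2/(\tau\delta)))$ auditors and estimate their scores within $\tau/8$. If no estimate reaches $3\tau/8$, output $q$. If $q$ is not yet a valid output, this happens with probability $O(\tau^2\delta)$. Otherwise we have found an auditor $c$ with score at least $\tau/4$. Replace $q(x)$ by $q(x)+\frac\tau4c(x,q(x))$, clipped to $[0,1]$.

The potential $\E[(z-q(x))^2]$ starts at $1/4$ and drops by at least $\tau^2/16$ in each update, since clipping cannot increase it. So there are at most $4/\tau^2$ updates. The triples stored in an auditor contain numerical values of $q$, which need not be recomputed. Hence evaluating the final $q$ takes two runs of a test per update. \qed

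\section{A Refuter for Gaussian Halfspaces}\label{app:gauss}

\begin{lemma}\label{lem:gauss}
Origin-centered halfspaces under the Gaussian have a refuter at rate $\eta=(1-\beta)/2$ with running time $d^{O(1/\beta^2)}\poly(1/\eps)$.
\end{lemma}

We match moments on strips, as in \cite{GKSV25}. To obtain the optimal degree, we analyze the test with the classical Markov--Stieltjes polynomials.

\begin{fact}[{\cite[Section 2.5]{Akh65}}]\label{fact:ms}
For every $t\in\R$ and $n\ge1$, there are polynomials $p_\pm$ of degree at most $2n$ with $p_-\le\one_{(-\infty,t)}\le\one_{(-\infty,t]}\le p_+$ and $\E[p_+(Z)-p_-(Z)]=\lambda(t):=1/\sum_{j\le n}H_j(t)^2$.
\end{fact}

\begin{lemma}\label{lem:christoffel}
For $n\ge6$, we have $\lambda(t)\le\Lambda(t):=7n^{-1/2}e^{-t^2/4}+2/(2n+t^2)$.
\end{lemma}
\begin{proof}
If $t^2>2n$, use $\lambda(t)\le1/(1+t^2)$. Otherwise use Mehler's formula,
\[
M(\rho):=\sum_{j\ge0}\rho^jH_j(t)^2=(1-\rho^2)^{-1/2}\exp\big(\rho t^2/(1+\rho)\big),
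\]
with $\rho=e^{-6/n}\ge1/3$. The terms with $j>n$ sum to at most
\[
\rho^{n/2}M(\sqrt\rho)\le e^{-3}\sqrt2\,e^{3t^2/(4n)}M(\rho)\le M(\rho)/2 .
\]
Here we used that $s\mapsto1/(1+e^s)$ is $\frac14$-Lipschitz. Hence $1/\lambda(t)\ge M(\rho)/2\ge\frac12\sqrt{n/12}\,e^{t^2/4}$.
\end{proof}

The function $\Lambda$ decreases in $|t|$, and both $\Lambda(0)$ and $\int_0^\infty\Lambda$ are $O(n^{-1/2})$.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $n=\lceil C_0/\beta^2\rceil$ for a large constant $C_0$, and let $\kappa=\eps/22$ and $J=\lceil\kappa^{-2}\rceil$. Let $v$ be the direction of the empirical mean of $yx$ on a first sample, and rotate so that $v\cdot x=x_1$. Let $D_v$ be the Gaussian RCN distribution with target $\sign(x_1)$.

The \emph{strips} are the sets $\{j\kappa<\pm x_1\le(j+1)\kappa\}$ for $1\le j\le J$. Each has Gaussian mass at most $\kappa$, and together they miss mass at most $2\kappa$. A \emph{cell} is a strip together with a label. Under $D_v$, the vector $x'$ is standard Gaussian and independent of the cell.

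Draw a second sample $S$ of size $m=d^{O(n)}\poly(1/\eps)$. Accept if
\[
\big|\E_S[\one_QH(x')]-\E_{D_v}[\one_QH(x')]\big|\le\frac{\kappa}{J(3d)^{2n}}
\]
for each of the $4J$ cells $Q$ and each multivariate orthonormal Hermite polynomial $H$ of degree at most $2n$. There are at most $d^{2n}$ such polynomials.

\medskip\noindent\textbf{Completeness.} Each statistic has variance at most $1$ under $D_v$. By Chebyshev's inequality and a union bound, a sample from $D_v$ passes with probability $0.99$. Under RCN with target direction $v^*$, we have $\E[yx]=\beta\sqrt{2/\pi}\,v^*$. A first sample of size $O(dm^2/\beta^2)$ therefore makes the angle between $v$ and $v^*$ at most $1/(100m)$ with probability $0.99$. In that case $S$ is within total variation distance $0.01$ of a sample from $D_v$.

\medskip\noindent\textbf{Soundness.} Suppose that the test accepts. We show that every halfspace $g$ has $\err_S(g)\ge\eta-\eps/2$. By Hoeffding's inequality, this has probability at most $0.1$ when $\opt<\eta-\eps$.

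Write $g=\sign(x_1\cos\theta+\xi\sin\theta)$, where $\xi=w\cdot x'$ for a unit vector $w$ and $\theta\in[0,\pi]$. Then $\err_{D_v}(g)=\eta+\beta\theta/\pi$. If $\theta\in\{0,\pi\}$, then $g$ is constant on each cell, and the tests with $H=1$ suffice. Otherwise $g=1$ exactly when $\xi\ge-x_1\cot\theta$.

On a cell $Q$, let $I_Q$ be the closure of the range of this threshold. There is an open half-line $E_Q$, starting at an endpoint $t_Q$ of $I_Q$, such that on $Q$ the classifier $g$ errs whenever $\xi\in E_Q$ and errs only if $\xi\in E_Q\cup I_Q$. Fact~\ref{fact:ms} gives a polynomial $p_Q\le\one_{E_Q}$, equal to $p_-$ or $1-p_+$, with $\E[\one_{E_Q}-p_Q]\le\lambda(t_Q)\le1$. Thus $\|p_Q\|_1\le2$. By \eqref{eq:hyper} and Cauchy--Schwarz, the Hermite coefficients of $p_Q(w\cdot x')$ have $\ell_1$ norm at most $2(3d)^{2n}$. Using Lemma~\ref{lem:christoffel}, we obtain
\[
\err_S(g)\ge\sum_Q\E_S[\one_Qp_Q(\xi)]\ge\err_{D_v}(g)-10\kappa-\sum_QD_v(Q)\pr[Z\in I_Q]-\sum_QD_v(Q)\Lambda(t_Q).
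\]
The intervals of distinct strips have disjoint interiors, so the first sum is at most $\kappa$. The second sum is always at most $\Lambda(0)$. If $\theta\le\pi/4$, it is also at most
\[
2\kappa\sum_{j\ge1}\Lambda(j\kappa\cot\theta)\le2\tan\theta\int_0^\infty\Lambda .
\]
In all cases it is $O(\theta/\sqrt n)$, which is at most $\beta\theta/\pi$ for large $C_0$. Hence $\err_S(g)\ge\eta-11\kappa=\eta-\eps/2$.
\end{proof}

\end{document}
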